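\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}

\title{The Distortion of the Cauchy Transform:\\
A Limit Law and Optimality for Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
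\noindent
We determine the distortion of the Cauchy Transform on every subspace of
$\ell_1$, including the leading constant. For an $n\times d$ matrix $A$ and a
transform with $r$ rows, where $d\ll r\le\exp(d^{1/4})$, the distortion is
$(1+o(1))\,S\Phi/\log(r/d)$. Here $S\in[\sqrt d,d]$ is the total $\ell_1$
sensitivity of $A$, and $\Phi$ is an explicit function of a Poisson process,
whose size ranges from a constant to $\log\log d$. We then show that nothing
oblivious does better. A distribution over matrices with $r$ rows, even one
designed for the norm $\norm{Ax}_1$, cannot improve on the Cauchy Transform by
a factor $1+\eps$ on all isometric copies of that norm. This holds for every
norm and, up to an additive $o(1)$, at every success probability. Previous
bounds concerned the worst subspace and left logarithmic gaps.

The analysis has three algorithmic consequences. The distortion of a sampled
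Cauchy Transform can be approximated within $1+\eps$ in polynomial time. The
total sensitivity can be approximated within $1+\eps$ using
$O(\eps^{-4}\log\log d)$ $\ell_1$ regressions, where about $\sqrt d$ were
previously used for a constant factor. Finally, a single map with two nonzeros
per column is optimal up to a constant for every norm.
\end{abstract}

\section{Introduction}

Oblivious subspace embeddings reduce a tall regression problem to a small one
without looking at the data. For the $\ell_1$ norm, the basic example is the
Cauchy Transform of Sohler and Woodruff~\cite{SW11}, a matrix of independent
Cauchy variables, which goes back to Indyk~\cite{Ind06}. Faster versions
include the Fast Cauchy Transform of Clarkson \emph{et al.}~\cite{FCT} and the
sparse maps of~\cite{MM13,WZ13,WW19}. Their quality is measured as follows.

\begin{definition}
Let $A\in\R^{n\times d}$ have full column rank. The \emph{distortion} of
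$\Pi\in\R^{r\times n}$ on $A$ is
\[
\kappa(\Pi,A)=\max_{\norm{Ax}_1=1}\norm{\Pi Ax}_1\Big/
\min_{\norm{Ax}_1=1}\norm{\Pi Ax}_1,
\]
and is infinite if the minimum is zero. A matrix $A'\in\R^{N\times d}$ is a
\emph{copy} of $A$ if $\norm{A'x}_1=\norm{Ax}_1$ for all $x$.
\end{definition}

The worst case is understood up to logarithms. The Cauchy Transform has
distortion $O(d\log d)$ with $O(d\log d)$ rows~\cite{SW11}. Wang and
Woodruff~\cite{WW19} obtain distortion $O(d)$ with $O(d^2)$ rows, and prove a
lower bound of $\Omega(d/\log^2r)$ when $n$ is large. Li, Woodruff and
Yasuda~\cite{LWY21} obtain distortion $1+\eps$ with exponentially many rows,
and also study inputs with independent random entries.

These results do not say what the distortion is on a given matrix. The issue
arose in the experiments of~\cite[Section~6]{FCT}. Its authors wanted to
report $\kappa(\Pi,A)$, saw no tractable way to evaluate this nonconvex
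quantity, and reported a condition number in its place. For arbitrary $\Pi$
the difficulty is real. The numerator of $\kappa$ is a zonotope containment
problem, for which the best published approximation factor we know is
$O(\sqrt{d/\log d})$~\cite{ERRS26}; see~\cite{Bha26} for hardness of a related
distortion problem.

In this paper we ask which property of $A$ determines the distortion of the
Cauchy Transform, and whether some norms admit a better oblivious map. For the
second question we let the competing map know the norm $x\mapsto\norm{Ax}_1$,
but not which copy of $A$ it will receive. (If it knew the copy, row sampling
would give distortion $1+\eps$.)

Our first result is a limit law (see Theorem~\ref{thm:law}). Suitably
normalized, the denominator of $\kappa$ is $\log(r/d)$ for every $A$. The
numerator is the total sensitivity $S$ of $A$ times a random factor, which is
governed by slightly more than $\log d$ entries of the transform. Thus the
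distortion has order $d/\log(r/d)$ for the identity matrix, but only
$\sqrt d/\log(r/d)$ for a tall Gaussian matrix. The random factor is at most
$(1+o(1))\log\log d$, and kernels of low-coherence matrices attain this bound
(see Theorem~\ref{thm:loglog}).

Our main result answers the second question in the negative, for every norm
(see Theorem~\ref{thm:opt}). Each $A$ has a random copy on which the distortion
of \emph{any} matrix with $r$ rows stochastically dominates that of the Cauchy
Transform, up to vanishing errors. The limit law therefore describes the best
possible oblivious embedding of each norm. We know of no earlier determination
of the leading constant, even for $\ell_1^d$.

We give three applications. The quantity that~\cite{FCT} wished to measure can,
for the Cauchy Transform, be approximated within $1+\eps$ in polynomial time,
and within a constant by one $\ell_1$ regression (see
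Theorem~\ref{thm:compute}). The total sensitivity can be estimated with
$O(\log\log d)$ regressions (see Theorem~\ref{thm:sens}), improving on the
roughly $\sqrt d$ regressions of Padmanabhan, Woodruff and Zhang~\cite{PWZ23}.
Finally, the optimal distortion for every norm is attained up to a constant in
input-sparsity time (see Theorem~\ref{thm:sparse}).

Several of our tools are classical. Describing a stable vector by its largest
jumps is the idea behind the LePage series~\cite{LWZ81}. The lower bound splits
the columns of $\Pi$ into nearly disjoint parts and flat parts, in the manner of
Kadec and Pe{\l}czy\'nski~\cite{KP62}. Hard inputs with mass at many scales
appear in~\cite{WW19}, and heavy-tailed random inputs appear in~\cite{LWY21}.

Section~\ref{sec:prelim} contains notation and technical lemmas.
Section~\ref{sec:main} states the limit law and the optimality theorem,
Section~\ref{sec:alg} gives the applications, and Section~\ref{sec:conc}
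concludes. The proofs are in Appendices~\ref{app:lemmas}
through~\ref{app:alg}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $A\in\R^{n\times d}$ has rank $d\ge16$ and nonzero rows
$a_1,\dots,a_n$. We write
\[
\norm{x}_A=\norm{Ax}_1,\qquad
\norm{v}_*=\max_{\norm{x}_A\le1}\ip{v}{x}
=1\big/\min\{\norm{Ax}_1:\ip{v}{x}=1\}.
\]
Evaluating $\norm{v}_*$ is thus one $\ell_1$ regression. For a matrix $M$ with
$d$ columns, $\norm{M}$ and $\sigma(M)$ denote the maximum and the minimum of
$\norm{Mx}_1$ over $\norm{x}_A=1$. Logarithms are natural, and $c,c'$ denote
positive absolute constants that may change from line to line.

Asymptotic statements refer to an arbitrary sequence of instances with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad r/d\to\infty,\qquad \log r\le d^{1/4},
\end{equation}
so they are uniform in $A$ and $n$. This includes the usual choice
$r=\Theta(d\log d)$. We put
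\[
L=\log(r/d),\qquad K=\log d\cdot\log\log d .
\]
We write $X=O_P(Y)$ if $X/Y$ is bounded in probability, $X=o_P(Y)$ if it tends
to zero in probability, and $X=\Theta_P(Y)$ if both $X=O_P(Y)$ and $Y=O_P(X)$.
``With high probability'' means with probability $1-o(1)$.

\paragraph{Sensitivities and Lewis Position.}
The \emph{sensitivity}~\cite{LS10} of row $j$ is $s_j=\norm{a_j}_*$, and the
\emph{total sensitivity} is $S=\sum_js_j$. Let $\hat a_j=a_j/s_j$. After an
invertible change of variables, which affects neither distortions nor
sensitivities, we may assume that $A$ is in \emph{Lewis
position}~\cite{Lew78}:
\[
\sum_j a_ja_j^T/\norm{a_j}_2=I_d,\qquad\text{and hence}\qquad
\sum_j\norm{a_j}_2=d .
\]
The next lemma collects standard facts; for (a), compare~\cite{WY23}. All
lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:geom}
(a) $\sqrt d\le S\le d$.

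(b) In Lewis position, $\norm{v}_*\le\norm{v}_2$. Also
$\E\norm{Pg}_A\ge\sqrt{2/\pi}\,\rank P$ for every orthogonal projection $P$,
where $g$ is a standard Gaussian vector.

(c) Independent symmetric random vectors $V_j\in\R^d$ satisfy
$\E\norm{\sum_jV_j}_*\le c\,(\log d\cdot\sum_j\E\norm{V_j}_*^2)^{1/2}$.
\end{lemma}

\paragraph{Sums of Cauchy Random Variables.}
The letter $\xi$, with or without indices, denotes independent Cauchy variables
of scale $\pi/2$. With this scale, $|\xi|$ has density $1/(t^2+\pi^2/4)$, and
\[
1/t-1/t^3\le\Prob[|\xi|>t]\le1/t .
\]
The \emph{Cauchy Transform} is the $r\times n$ matrix $C$ with
$C_{ij}=\xi_{ij}/r$. By $1$-stability, the law of $CA$ depends only on the norm
$\norm{\cdot}_A$. The last assertion of the next lemma is a variant of the
upper tail inequality of~\cite{FCT}.

\begin{lemma}[Truncated Moments]\label{lem:mom}
Let $z_j\ge0$ satisfy $\sum_j\Prob[z_j>t]\le\gamma/t$ for all $t>0$. Then, for
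$0<s\le t$,
\[
\sum_j\E\,z_j\one[s<z_j\le t]\le\gamma\Bigl(1+\log\frac ts\Bigr),\qquad
\sum_j\E\,z_j^2\one[z_j\le t]\le2\gamma t .
\]
If $z_j=\norm{V_j}_1$ for independent symmetric $V_j\in\R^r$, with $r\ge2$,
then
\[
\E\Bigl\lVert\sum_jV_j\one[z_j\le t]\Bigr\rVert_1
\le\gamma\bigl(3+\log(1+rt/\gamma)\bigr),\qquad
\Bigl\lVert\sum_jV_j\Bigr\rVert_1=O_P(\gamma\log r).
\]
\end{lemma}

\begin{lemma}[Cauchy Small Ball Inequalities]\label{lem:small}
Let $v_j$ be finitely many vectors in a normed space, not all zero. For every
$t>0$ and every set $J$ of indices,
\[
\Prob\Bigl[\bigl\lVert\textstyle\sum_j\xi_jv_j\bigr\rVert\le t\Bigr]
\le\dfrac{t}{\sum_j\norm{v_j}},\qquad
\Prob\Bigl[\bigl\lVert\sum_j\xi_jv_j\bigr\rVert\le t\Bigr]
\le\Prob\Bigl[\bigl\lVert\sum_{j\in J}\xi_jv_j\bigr\rVert\le t\Bigr].
\]
\end{lemma}

\paragraph{Cauchy Sketches and the Cauchy Width.}
A \emph{Cauchy sketch} of $A$ is a matrix $M=\sum_j\xi_je_{h(j)}v_j^T$, where
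$h$ is a fixed map into $[r]$ and the fixed vectors $v_j$ satisfy
$\sum_j|\ip{v_j}{x}|=\norm{x}_A$ for all $x$ and $\sum_j\norm{v_j}_*=S$. The
matrix $CA$ is an example, with one term $\xi_{ij}e_i(a_j/r)^T$ for each entry
of $C$. Let $Z=\sum_j\xi_jv_j$ be the sum of the rows of $M$. Its law is the
same for all Cauchy sketches of $A$. We call the median $w$ of $\norm{Z}_*$ the
\emph{Cauchy width} of $A$. Given a threshold $\tau$, let $M^{\le}$ and
$Z^{\le}$ retain the terms with $|\xi_j|\norm{v_j}_*\le\tau$.

\begin{lemma}[Small Terms]\label{lem:rest}
For every Cauchy sketch and every $\tau>0$,
\[
\E\norm{M^\le}\le3+\log(1+r\tau)+4\,\E\norm{Z^\le}_*,\qquad
\E\norm{Z^\le}_*\le c\sqrt{S\tau\log d}.
\]
\end{lemma}

\begin{lemma}[Cauchy Width]\label{lem:width}
We have $S/2\le w\le cS\log\log d$, and
$\Prob\bigl[\,|\norm{Z}_*-w|>u\,\bigr]\le12S/u$ for all $u>0$.
Under~\eqref{eq:regime}, every Cauchy sketch has $\norm{M}=\Theta_P(w)$ and
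$\norm{Z}_*=\Theta_P(w)$.
\end{lemma}

\section{Main Technical Results: the Distortion and its Optimality}
\label{sec:main}

\subsection{The Limit Law}

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of
rate one. Independently, sample row indices $i_1,i_2,\dots$ with
$\Prob[i_k=j]=s_j/S$. Define
\[
\Phi=\max_{\norm{x}_A\le1}\ \sum_{k:\,\Gamma_k<K}
\frac{|\ip{\hat a_{i_k}}{x}|}{\Gamma_k}.
\]
Since $\norm{\hat a_j}_*=1$, with high probability
\begin{equation}\label{eq:phi}
\frac1{\Gamma_1}\le\Phi\le\sum_{k:\,\Gamma_k<K}\frac1{\Gamma_k}
=(1+o_P(1))\log\log d .
\end{equation}
The following theorem is proved in Appendix~\ref{app:law}.

\begin{theorem}[Distortion of the Cauchy Transform]\label{thm:law}
Under~\eqref{eq:regime}, $\sigma(CA)=(1+o_P(1))L$. Moreover, $C$ and $\Phi$ can
be coupled so that $\norm{CA}=(1+o_P(1))S\Phi$. Hence
\[
\kappa(C,A)=(1+o_P(1))\,\frac{S\,\Phi}{\log(r/d)} .
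\]
\end{theorem}

\noindent\textbf{Remark.}
By Lemma~\ref{lem:width}, $\kappa(C,A)=\Theta_P(w/L)$. The Cauchy width thus
plays the part that the Gaussian width plays for Gaussian maps in Gordon's
theorem~\cite{Gor88}.

\medskip\noindent\textbf{Remark.}
For $A=I_d$ we have $S=d$, and the sampled rows are distinct with high
probability, so $\Phi=1/\Gamma_1$. For a Gaussian matrix with $n/d\to\infty$,
the norm is within $1+o(1)$ of $n\sqrt{2/\pi}\,\norm{x}_2$. Then
$S=(1+o(1))\sqrt{\pi d/2}$ and the sampled rows are nearly orthogonal. So
$\Phi$ tends to $(\sum_k\Gamma_k^{-2})^{1/2}$, which has the law of
$\sqrt{\pi/2}/|g|$ for a standard Gaussian $g$. The two distortions are
asymptotically
\[
\frac{d}{\Gamma_1\log(r/d)}\qquad\text{and}\qquad
\frac{\pi\sqrt d}{2|g|\log(r/d)} .
\]

In both examples $\Phi$ has constant order. This is not always so: the upper
bound in~\eqref{eq:phi} is attained, as we prove in Appendix~\ref{app:loglog}.

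\begin{theorem}[Low-coherence Kernels]\label{thm:loglog}
There is a sequence of matrices $A$, with $d\to\infty$, for which
$\Phi=(1+o_P(1))\log\log d$.
\end{theorem}

\subsection{Optimality for Every Norm}

The next theorem is our main result. Its proof is in Appendix~\ref{app:opt}.

\begin{theorem}[Optimality of the Cauchy Transform]\label{thm:opt}
Assume~\eqref{eq:regime} and fix $\eps>0$. For every $A$ and all sufficiently
large $N$, depending on $A$ and $r$, there is a random copy
$A'\in\R^{N\times d}$ of $A$ such that, uniformly over all
$\Pi\in\R^{r\times N}$ and $t>0$,
\[
\Prob_{A'}\bigl[\kappa(\Pi,A')\le t\bigr]\ \le\
\Prob_C\bigl[\kappa(C,A)\le(1+\eps)t\bigr]+o(1).
\]
\end{theorem}

The hard copy splits each row of $A$ into many pieces with Cauchy weights.
Informally, this forces every $\Pi$ to act like a Cauchy Transform. Only the
part of a column that is nearly disjoint from the other columns helps to
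prevent contraction. That same part creates the outliers that cause dilation,
and its total mass cancels in the ratio.

Let $D_p(A,r)$ be the infimum of all $t$ with the following property: for every
$N$, some distribution over $r\times N$ matrices has distortion at most $t$,
with probability at least $p$, on each fixed copy of $A$ with $N$ rows. The
distribution may depend on $A$. Let $Q_p(A,r)$ be the $p$-quantile of
$\kappa(C,A)$.

\begin{corollary}\label{cor:opt}
Under~\eqref{eq:regime}, for fixed $0<p'<p<1$,
\[
(1-o(1))\,Q_{p'}(A,r)\le D_p(A,r)\le Q_p(A,r).
\]
In particular $D_p(A,r)=\Theta(w/\log(r/d))$, with constants depending only on
$p$, and
\[
D_p(I_d,r)=(1+o(1))\,\frac{d}{\log(1/p)\,\log(r/d)} .
\]
\end{corollary}

\begin{proof}
The law of $\kappa(C,\cdot)$ is the same on all copies, which gives the upper
bound. If a distribution succeeds with probability $p$ on each copy, then by
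averaging some fixed $\Pi$ succeeds with probability at least $p$ on $A'$. Now
apply Theorem~\ref{thm:opt}. The last two claims follow from the remarks above,
using $\Prob[1/\Gamma_1\le u]=e^{-1/u}$ and letting $p'\uparrow p$.
\end{proof}

\section{Algorithmic Applications}
\label{sec:alg}

Our two estimation algorithms are shown in Figure~\ref{fig:alg}.

\begin{figure}[t]
\centering
\fbox{\parbox{0.94\textwidth}{
\textsf{EstimateDistortion}$(A,C,\eps,\delta)$:
\begin{enumerate}\itemsep0pt
\item Compute all $s_j$ and $S$. Set $\tau=c\,\eps^2\delta^4S/\log d$, with $c$
small.
\item Form $C^>$ by keeping the entries of $C$ with $|C_{ij}|s_j>\tau$. Let
$R_1,\dots,R_q$ be the nonzero rows of $C^>A$.
\item Return $\max_{u\in\{-1,1\}^q}\norm{\sum_iu_iR_i}_*\big/\log(r/d)$.
\end{enumerate}
\textsf{EstimateTotalSensitivity}$(A,\eps)$:
\begin{enumerate}\itemsep0pt
\item Set $k=\lceil c\,\eps^{-2}\rceil$ and
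$m=\lceil c\,k\,\eps^{-2}\log\log d\rceil$, with $c$ large.
\item For $i\in[m]$, compute $W_i=\norm{\sum_j\xi_{ij}a_j}_*$.
\item Return $k/m$ times the $k$th largest of $W_1,\dots,W_m$.
\end{enumerate}
}}
\caption{Estimating the distortion and the total sensitivity. Each evaluation
of $\norm{\cdot}_*$ is one $\ell_1$ regression.}
\label{fig:alg}
\end{figure}

\subsection{Computing the Distortion}

Exhaustive search computes $\norm{CA}$ with $2^r$ regressions, one for each sign
pattern. For fixed accuracy, only $O(\log d)$ of the signs matter. The
denominator of $\kappa$ needs no computation, since it is asymptotically the
same for every $A$. The theorems of this section are proved in
Appendix~\ref{app:alg}.

\begin{theorem}[Computing the Distortion]\label{thm:compute}
Assume~\eqref{eq:regime} and fix $\eps,\delta\in(0,1)$. For all sufficiently
large instances, with probability at least $1-\delta$ over $C$,
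\textsf{EstimateDistortion} solves $n+d^{O(\eps^{-2}\delta^{-4})}$ regressions
and returns $(1\pm\eps)\kappa(C,A)$. Also, if $Z$ is the sum of the rows of
$CA$, then $\kappa(C,A)=\Theta_P(\norm{Z}_*/\log(r/d))$.
\end{theorem}

\subsection{Fast Estimation of the Total Sensitivity}

The total sensitivity controls the size of coresets built by sensitivity
sampling~\cite{LS10,WY23}. The algorithm of~\cite{PWZ23} estimates it by
sampling rows and solving a regression for each. We instead solve regressions
for random combinations of all the rows, and read $S$ from the upper tail of
the results. This is close in spirit to precision sampling~\cite{AKO11}, which
also uses Rademacher type to estimate a sum of norms.

\begin{theorem}[Fast Total Sensitivity]\label{thm:sens}
For every $A$ and $\eps\in(0,1/2)$, \textsf{EstimateTotalSensitivity} returns
$(1\pm\eps)S$ with probability at least $0.99$. It solves
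$O(\eps^{-4}\log\log d)$ regressions, each needed only to relative accuracy
$\eps/4$.
\end{theorem}

\noindent\textbf{Remark.}
All the regressions can use one Lewis-weight sample of $A$~\cite{CP15}. With
the linear programming algorithm of~\cite{CLS19}, the total time for fixed
$\eps$ is $\tilde O(\nnz(A)+d^{2.38})$.

\subsection{Optimal Order of Distortion in Input-sparsity Time}

Let $B\in\R^{r\times n}$ have independent columns, each a uniformly random
standard basis vector. Let $\Xi$ be diagonal with entries $\xi_1,\dots,\xi_n$,
and set
\[
\Pi_{\rm sp}=\begin{bmatrix}(\log r)\,B\\ B\,\Xi\end{bmatrix}.
\]
Stacking a hashing matrix on a sparse Cauchy map is due to Wang and
Woodruff~\cite{WW19}. Their first block has a weight of order at least $d$,
which would hide the dependence on $A$.

\begin{theorem}[Sparse Transform]\label{thm:sparse}
Assume~\eqref{eq:regime} and $r\ge d^7$. Then
$\kappa(\Pi_{\rm sp},A)=O_P(w/\log r)$, and $\Pi_{\rm sp}A$ can be computed in
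$O(\nnz(A))$ time.
\end{theorem}

By Corollary~\ref{cor:opt}, this is optimal up to a constant for every norm,
among oblivious maps with $2r$ rows.

\section{Conclusion}
\label{sec:conc}

We have found the distortion of the Cauchy Transform on each subspace, shown
that it can be computed, and shown that no oblivious map improves its leading
term for any norm. The limit law and the optimality theorem are asymptotic, and
our error terms decay slowly, so they should not be read as predictions for
small $d$. The hard copy in Theorem~\ref{thm:opt} also has very many rows. This
suits embeddings whose guarantees are independent of the input length, but it
leaves open the optimal constant when that length is polynomial in $d$. The
corresponding questions for $1<p<2$ are also natural.

\appendix

\section{Proofs of Technical Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:geom}}

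In Lewis position,
$\norm{x}_2^2=\sum_j\ip{a_j}{x}^2/\norm{a_j}_2\le\norm{x}_2\norm{x}_A$. Hence
$\norm{v}_*\le\norm{v}_2$ and $S\le d$. Part (b) is completed by
\[
\sqrt{\pi/2}\;\E\norm{Pg}_A=\sum_j\norm{Pa_j}_2
\ge\sum_j\norm{Pa_j}_2^2/\norm{a_j}_2=\rank P .
\]
Let $H=\sum_j(s_j/S)\hat a_j\hat a_j^T$. By Cauchy--Schwarz,
$|\ip{\hat a_j}{x}|\le\norm{x}_A\le S\sqrt{x^THx}$, so
$\hat a_j^TH^{-1}\hat a_j\le S^2$. Averaging with weights $s_j/S$ gives
$d\le S^2$.

For (c), Talagrand~\cite{Tal90} gives a matrix $G$ with $O(d\log d)$ rows such
that $\norm{x}_A\le\norm{Gx}_1\le2\norm{x}_A$. By Hahn--Banach, each $v$ equals
$G^Tu$ for some $u$ with $\norm{u}_\infty\le\norm{v}_*$. Conversely,
$\norm{G^Tu}_*\le2\norm{u}_\infty$ for all $u$. Insert independent random signs,
condition on the $V_j$, and lift them in this way. The claim follows from the
usual bound on the maximum of $O(d\log d)$ subgaussian variables and Jensen's
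inequality. \qed

\subsection{Proof of Lemma~\ref{lem:mom} (Truncated Moments)}

The scalar bounds follow by summing
\[
\E\,z\one[s<z\le t]\le s\Prob[z>s]+\int_s^t\Prob[z>u]\,du,\qquad
\E\,z^2\one[z\le t]\le\int_0^t2u\Prob[z>u]\,du .
\]
For the vector bound, apply the triangle inequality to the terms with
$z_j>\gamma/r$. The sum of the other terms has expected squared $\ell_2$ norm
at most $2\gamma^2/r$, and so expected $\ell_1$ norm at most $\sqrt2\gamma$.
Finally, for $t=\gamma/\delta$ the truncation changes nothing with probability
at least $1-\delta$. Markov's inequality gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:small} (Cauchy Small Ball Inequalities)}

Write $\xi_j=\frac\pi2g_j/|g_j'|$ with independent standard Gaussians, and
condition on $g'$. The sums are then centered Gaussian vectors. The second
claim follows from Anderson's inequality~\cite{And55}: translating a symmetric
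convex set cannot increase its measure under a centered Gaussian law.

For the first, let $Y=\min_j|g'_j|/\norm{v_j}$, and apply a norming functional
of the minimizing $v_j$ to the sum. The result is Gaussian with standard
deviation at least $1/Y$, so the conditional probability is at most
$\sqrt{2/\pi}\,tY$. By log-concavity, $\Prob[|g|>u]\le e^{-\sqrt{2/\pi}\,u}$.
Hence $\E Y\le\sqrt{\pi/2}\big/\sum_j\norm{v_j}$. \qed

\subsection{Proof of Lemma~\ref{lem:rest} (Small Terms)}

Fix $x$ with $\norm{x}_A\le1$. The terms of $M^\le x$ are independent and
symmetric, have $\ell_1$ norm at most $\tau$, and satisfy Lemma~\ref{lem:mom}
with $\gamma=1$. Thus $\E\norm{M^\le x}_1\le3+\log(1+r\tau)$.

The rows $R_i$ of $M^\le$ are independent and symmetric. Symmetrization and the
contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT91} give, with random
signs $u_i$,
\[
\E\sup_{\norm{x}_A\le1}\bigl(\norm{M^\le x}_1-\E\norm{M^\le x}_1\bigr)
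\le2\,\E\sup_{\norm{x}_A\le1}\Bigl|\sum_iu_i|\ip{R_i}{x}|\Bigr|
\le4\,\E\norm{Z^\le}_* .
\]
The bound on $\E\norm{Z^\le}_*$ follows from Lemma~\ref{lem:geom}(c) and
Lemma~\ref{lem:mom} with $\gamma=S$. \qed

\subsection{Proof of Lemma~\ref{lem:width} (Cauchy Width)}

Lemma~\ref{lem:small} gives $w\ge S/2$ and $S=O_P(\norm{Z}_*)$. Let
$\delta<1/4$, $\tau=S/\delta$ and $\mu=\E\norm{Z^\le}_*$. With probability at
least $1-\delta$ we have $M=M^\le$ and $Z=Z^\le$. By the Efron--Stein
inequality and Lemma~\ref{lem:mom}, $\norm{Z^\le}_*$ has variance at most
$2S\tau$. So $|\norm{Z}_*-\mu|\le\sqrt2S/\delta$ with probability at least
$1-2\delta>1/2$. It follows that
\[
|w-\mu|\le\sqrt2S/\delta,\qquad
\Prob\bigl[\,|\norm{Z}_*-w|>3S/\delta\,\bigr]\le2\delta .
\]
This proves the tail bound, which is trivial for $u\le12S$. Together with the
first sentence, it gives $\norm{Z}_*=\Theta_P(w)$.

Next take $\delta=1/5$. The terms of norm at most $S/\log d$ contribute $O(S)$
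to $\mu$, by Lemma~\ref{lem:rest}. The others contribute at most
$S(1+\log(5\log d))$, by Lemma~\ref{lem:mom}. Hence $w\le cS\log\log d$.

Finally, $\norm{M}\ge\norm{Z}_*$. Under~\eqref{eq:regime} we have
$\log r=o(S)$, so Lemma~\ref{lem:rest} gives
$\E\norm{M^\le}\le4w+O(S/\delta)$. Therefore $\norm{M}=O_P(w)$. \qed

\section{Proof of Theorem~\ref{thm:law} (Distortion of the Cauchy Transform)}
\label{app:law}

\paragraph{Preliminaries.}
The points $(S/\Gamma_k,i_k)$ form a Poisson process on $(0,\infty)\times[n]$
with intensity $s_\ell\,dz/z^2$ at $(z,\ell)$. The variable $\Phi$ uses the
points with $z>S/K$. We will apply the next lemma both here and in the lower
bound.

\begin{lemma}[Poisson Approximation]\label{lem:poisson}
Let $(\beta_j,I_j)\in[0,\log d]\times[n]$ be independent pairs, independent of
the $\xi_j$, with $\sum_j\E\,\beta_j\one[I_j=\ell]=s_\ell$ for all $\ell$. Put
$z_j=\beta_j|\xi_j|$. Then the law of
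\[
\max_{\norm{x}_A\le1}\ \sum_{j:\,z_j>S/K}z_j|\ip{\hat a_{I_j}}{x}|
\]
is within total variation distance $o(1)$ of the law of $S\Phi$.
\end{lemma}

\begin{proof}
Index $j$ contributes a point $(z_j,I_j)$ above $S/K$ with probability
$p_j\le K\log d/S$, and $\sum_jp_j\le K$. Replace this Bernoulli number of
points by a Poisson number of independent points with the same mean and law.
The total variation cost is at most $\sum_jp_j^2\le K^2\log d/S=o(1)$. The
resulting Poisson process has intensity
\[
\sum_j\E\,\frac{\beta_j\one[I_j=\ell]}{z^2+\pi^2\beta_j^2/4}
\ \in\ \Bigl[1-\frac{3K^2\log^2d}{S^2},\,1\Bigr]\cdot\frac{s_\ell}{z^2}
\qquad(z>S/K).
\]
The missing intensity has total mass at most $3K^3\log^2d/S^2=o(1)$.
\end{proof}

\paragraph{The Maximum.}
Let $M=CA$ and $\tau=S/K$. By Lemma~\ref{lem:rest},
\[
\E\norm{M^\le}\le3+\log(1+rS)+cS/\sqrt{\log\log d}=o(S).
\]
The remaining terms lie in distinct rows, except with probability
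$r(K/r)^2=o(1)$. In that case $\norm{M-M^\le}$ is the maximum in
Lemma~\ref{lem:poisson}, with $\beta=s_j/r$ and $I=j$ for the entry $(i,j)$.
Since $1/\Phi=O_P(1)$, we obtain a coupling with
$\norm{M}=(1+o_P(1))S\Phi$.

\paragraph{The Minimum: Lower Bound.}
We use the relative Vapnik--Chervonenkis inequality
\cite[Theorem~5.1]{BBL05}. For a sample of size $r$ from a law $P$ on $\R^d$,
with empirical law $P_r$, with probability at least $1-\delta$ every halfspace
$H$ satisfies
\[
P(H)-P_r(H)\le
2\sqrt{P(H)\,\frac{(d+1)\log\frac{2er}{d+1}+\log\frac4\delta}{r}} .
\]
Apply this to the rows of $rCA$, with $\delta=e^{-d}$, and put $\eta=dL/r$. If
$\norm{x}_A=1$, the inner product of such a row with $x$ has the law of $\xi$.
Hence, simultaneously for all such $x$,
\[
\norm{CAx}_1\ge\int_1^{1/\eta}
\Bigl(\frac1t-\frac1{t^3}-c\sqrt{\frac\eta t}\Bigr)dt\ge L-\log L-c' .
\]

\paragraph{The Minimum: Upper Bound.}
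Use Lewis position and put $z_{ij}=|C_{ij}|\norm{a_j}_2$. These variables
satisfy Lemma~\ref{lem:mom} with $\gamma=d$, and with $\gamma=d/r$ within each
row. Let $P$ project orthogonally to all $a_j$ for which some $z_{ij}>L$. There
are $O_P(d/L)$ of them, so $\rank P=(1-o_P(1))d$.

Let $R_i=\sum_jC_{ij}a_j\one[z_{ij}\le L]$. The sum of the $z_{ij}$ that lie in
$(d/r,L]$ has mean at most $d(1+L+\log L)$ and variance at most $2dL$. Within
each row, the terms with $z_{ij}\le d/r$ sum to a vector of expected $\ell_2$
norm at most $\sqrt2d/r$. Therefore $\sum_i\norm{R_i}_2\le(1+o_P(1))dL$. The
rows of $CAP$ are the $PR_i$, so Lemma~\ref{lem:geom}(b) gives
\[
\sigma(CA)\le\frac{\E_g\norm{CAPg}_1}{\E_g\norm{Pg}_A}
\le\frac{\sum_i\norm{R_i}_2}{\rank P}\le(1+o_P(1))L .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:loglog} (Low-coherence Kernels)}
\label{app:loglog}

Let $m$ be a large power of four. Kerdock codes give $m/2$ orthonormal bases of
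$\R^m$ such that vectors from different bases have inner product
$\pm m^{-1/2}$~\cite{CCKS97}. Let $H$ have these $n=m^2/2$ vectors $h_j$ as its
columns, and let the columns of $A$ be a basis of $\ker H$. Then $d=n-m$. For
$y\in\ker H$, the identity $\ip{h_j}{Hy}=0$ gives
$|y_j|\le\norm{y}_1/\sqrt m$. Thus $S\le n/\sqrt m$.

Let $J_1$ index $\sqrt m$ of the bases, and let $J_0$ index the rest. Put
$q=\lfloor\frac18\log_2m\rfloor$, and draw $j_1,\dots,j_q$ independently and
uniformly from $J_0$. We claim that there is $y\in\ker H$ with
\begin{equation}\label{eq:interp}
y_{j_k}\ge1\quad(k\in[q]),\qquad\norm{y}_1\le(1+o_P(1))\sqrt m .
\end{equation}
Thus making $q$ random coordinates large costs no more than making one large.

We use Riesz products. For $l\in J_1$, let
$\chi_k(l)=\sqrt m\ip{h_{j_k}}{h_l}\in\{-1,1\}$, and let
$\chi_T=\prod_{k\in T}\chi_k$ and $\phi_\pm=\prod_k(1\pm\chi_k)\ge0$. Write
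$\E_l$ for the average over $J_1$. Since $J_0$ is a union of orthonormal bases,
$\E[\chi_k(l)\chi_k(l')]=\ip{h_l}{h_{l'}}$. Consequently
\begin{align*}
\E\,(\E_l\chi_T(l))^2&=\E_{l,l'}\ip{h_l}{h_{l'}}^{|T|}\le1/m
&&(|T|\ge2\text{ even}),\\
\E\,\norm{\E_l\chi_T(l)h_l}_2^2&=\E_{l,l'}\ip{h_l}{h_{l'}}^{|T|+1}\le2m^{-3/2}
&&(|T|\ge3\text{ odd}).
\end{align*}
Define a vector supported on $J_1$ by
\[
y'=\frac{\sqrt m}{|J_1|}\cdot\frac{\phi_+-\phi_-}{2}
=\frac{\sqrt m}{|J_1|}\sum_{|T|\text{ odd}}\chi_T .
\]
The first estimate and $2^q\le m^{1/8}$ give
$\norm{y'}_1\le\sqrt m\,\E_l(\phi_++\phi_-)/2=(1+o_P(1))\sqrt m$. The singletons
$T$ contribute exactly $\sum_kh_{j_k}$ to $Hy'$. By the second estimate,
$Hy'=\sum_kh_{j_k}+v$ with $\E\norm{v}_2\le\sqrt2\,m^{-1/8}$. Expanding $v$ in
one basis from $J_1$ gives $y''$ with $Hy''=v$ and
$\norm{y''}_1=O_P(m^{3/8})$. Then $y=\sum_ke_{j_k}-y'+y''$
satisfies~\eqref{eq:interp}.

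In the Poisson process defining $\Phi$, substitute $z=us_\ell$. The intensity
becomes $du/u^2$ for each $\ell$, and the point $(u,\ell)$ contributes
$u|(Ax)_\ell|$ to $S\Phi$. The $q$ points over $J_0$ with the largest $u$ have
independent uniform indices, and their $u$-values sum to
$(1+o_P(1))|J_0|\log q$. The cutoff $z>S/K$ removes at most $S/K$ from the
contribution of each. By~\eqref{eq:interp},
\[
S\Phi\ge(1-o_P(1))\frac{|J_0|\log q}{\sqrt m}-\frac{qS}{K}
\ge(1-o_P(1))\,S\log\log d .
\]
The reverse inequality is~\eqref{eq:phi}. \qed

\section{Proof of Theorem~\ref{thm:opt} (Optimality of the Cauchy Transform)}
\label{app:opt}

\paragraph{The Hard Copy.}
Put $A$ in Lewis position. For $j\in[N]$, draw independent indices $I_j$ with
$\Prob[I_j=\ell]=\norm{a_\ell}_2/d$, and let
$b_j=d\,a_{I_j}/\norm{a_{I_j}}_2$. Then
\begin{equation}\label{eq:b}
\E|\ip{b_j}{x}|=\norm{x}_A,\quad \E\ip{b_j}{x}^2=d\norm{x}_2^2,\quad
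\E\norm{b_j}_*=S,\quad \norm{b_j}_*\le d .
\end{equation}
Let $U_\ell=(d/\norm{a_\ell}_2)\sum_{j:I_j=\ell}|\xi_j|$, and let row $j$ of $A'$
be $\xi_jb_j/U_{I_j}$. The rows with $I_j=\ell$ are multiples of $a_\ell$, with
coefficients whose absolute values sum to one. So $A'$ is a copy of $A$
whenever every $\ell$ occurs. If some $\ell$ does not occur, let $A'$ be $A$
padded with zero rows.

For fixed $A$, the weak law of large numbers with truncated
means~\cite[Section~VII.7]{Fel71} gives $U_\ell/(N\log N)\to1$ in probability as
$N\to\infty$. Take $N$ so large that, with probability at least $1-1/d$, every
$\ell$ occurs and
\begin{equation}\label{eq:D}
D_j:=\frac{N\log N}{U_{I_j}}\in[1-\eta,1+\eta]\ \text{ for all }j,
\qquad\text{where }\eta=\frac1{d\log(nr)} .
\end{equation}
The $D_j$ do not depend on the signs of the $\xi_j$.

Fix $\Pi$, with columns $\pi_j$, and put $\lambda_j=\norm{\pi_j}_1$. Let
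\[
M=\sum_j\xi_j\pi_jb_j^T,\qquad \tilde M=\sum_jD_j\xi_j\pi_jb_j^T .
\]
On the event above, $\tilde M=(N\log N)\Pi A'$, and so
$\kappa(\Pi,A')=\norm{\tilde M}/\sigma(\tilde M)$.

\paragraph{Splitting the Columns.}
Let $\cH$ index the $\lfloor d/4\rfloor$ largest $\lambda_j$, and let $\cL$ index
the other nonzero columns. If $\cL$ is empty, the distortion is infinite.
Otherwise scale $\Pi$ so that
\begin{equation}\label{eq:scale}
\max\Bigl\{\sum_{j\in\cL}\lambda_j,\ d\max_{j\in\cL}\lambda_j\Bigr\}=1 .
\end{equation}
Let $\rho_i=\sum_{j\in\cL}|\Pi_{ij}|$, so that $\sum_i\rho_i\le1$. For
$j\in\cL$ define
\[
E_j=\{i\in[r]:|\Pi_{ij}|>\sqrt d\,\rho_i\lambda_j\},\qquad
\text{so that}\qquad\sum_{i\in E_j}\rho_i\le d^{-1/2}.
\]
Write $\pi_j=\pi_j'+\pi_j''$, where $\pi_j'$ is the restriction of $\pi_j$ to
$E_j$. Put $f_j=\norm{\pi_j'}_1\le1/d$ and $F=\sum_{j\in\cL}f_j\le1$. The next
two propositions show that $F$ governs both the minimum and the maximum.

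\begin{proposition}\label{prop:min}
$\sigma(\tilde M)\le(1+o_P(1))FL+O_P(d^{-1/4})$.
\end{proposition}

\begin{proof}
Let $\cK$ consist of $\cH$ and those $j\in\cL$ with $\lambda_j|\xi_j|>16/d$ or
$f_j|\xi_j|>16F/d$. The number of the latter is a sum of independent indicators
with mean at most $d/8$. Thus $|\cK|\le d/2$ with high probability.

Let $P$ project orthogonally to the $b_j$ with $j\in\cK$. Comparing
Lemma~\ref{lem:geom}(b) with $\E\norm{Pg}_2\le\sqrt{\rank P}$, we find $x$ in
the range of $P$ with $\norm{x}_A=1$ and $d\norm{x}_2^2\le\pi$. Choose $x$ as a
function of $(b_j)_{j\in\cK}$. Conditional on all the $|\xi_j|$ and on
$(b_j)_{j\in\cK}$, the variables $\zeta_j=\ip{b_j}{x}$ for $j\notin\cK$ are
independent, with $\E|\zeta_j|=1$ and $\E\zeta_j^2\le\pi$. We have
\[
\tilde Mx=\sum_{j\in\cL\setminus\cK}D_j\xi_j\zeta_j(\pi_j''+\pi_j').
\]
We split this sum into three parts and bound them on the event~\eqref{eq:D}. In
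the second moments below we first average over the signs of the $\xi_j$, then
use $D_j\le2$, and then average over the $\zeta_j$ and the $|\xi_j|$.

\emph{The vectors $\pi''_j$.} By Lemma~\ref{lem:mom},
$\E\,\xi_j^2\one[\lambda_j|\xi_j|\le16/d]\le32/(d\lambda_j)$. So coordinate $i$
of this part has second moment at most
\[
\frac cd\sum_{j\in\cL:\,i\notin E_j}\frac{\Pi_{ij}^2}{\lambda_j}
\le\frac{c\rho_i^2}{\sqrt d}.
\]
Summing square roots, its $\ell_1$ norm is $O_P(d^{-1/4})$. If $F=0$ we are
done.

\emph{The vectors $\pi'_j$ with $f_j|\xi_j|\le F/r$.} Since
$\norm{\pi_j'}_2\le f_j$, Lemma~\ref{lem:mom} bounds the expected squared
$\ell_2$ norm of this part by $cF^2/r$. Its $\ell_1$ norm is $O_P(F)$.

\emph{The other vectors $\pi'_j$.} Let
$z_j=f_j|\xi_j|\one[F/r<f_j|\xi_j|\le16F/d]$. This part has $\ell_1$ norm at
most $(1+\eta)\sum_{j\in\cL\setminus\cK}z_j|\zeta_j|$. The last sum has
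conditional mean at most $\sum_jz_j$ and conditional variance at most
$\pi\sum_jz_j^2$. By Lemma~\ref{lem:mom},
\[
\sum_j\E z_j\le F(L+4),\qquad\sum_j\E z_j^2\le32F^2/d .
\]
Two applications of Chebyshev's inequality bound this part by
$(1+\eta)F(L+O_P(1))$. Since $L\to\infty$, the proposition follows.
\end{proof}

\begin{proposition}\label{prop:max}
Suppose $F\ge1/\log d$, and let $M_\cL=\sum_{j\in\cL}\xi_j\pi_jb_j^T$. Then
$\norm{M_\cL}\ge(1-o_P(1))F\,Y$ for a random variable $Y$ whose law is within
total variation distance $o(1)$ of that of $S\Phi$.
\end{proposition}

\begin{proof}
For $j\in\cL$ put $\beta_j=f_j\norm{b_j}_*/F\le\log d$. These satisfy
$\sum_j\E\,\beta_j\one[I_j=\ell]=s_\ell$. Let
$\cT=\{j\in\cL:\beta_j|\xi_j|>S/K\}$. The events $j\in\cT$ are independent, with
probabilities $p_j\le Kf_j/F\le K\log d/d$.

Write $y_j=\xi_j\ip{b_j}{x}$, and choose $x$ with $\norm{x}_A\le1$ to maximize
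$\sum_{j\in\cT}f_j|y_j|$. Call the maximum $FY$. Lemma~\ref{lem:poisson} gives
the claim about the law of $Y$. In particular $S=O_P(Y)$.

We first show that the columns in $\cT$ hardly interfere. Let
$o_{lj}=\sum_{i\in E_j}|\Pi_{il}|$ and
\[
\Delta=\sum_{j,l\in\cT,\ j\ne l}o_{lj}/f_l .
\]
Since $\sum_{l\in\cL}o_{lj}=\sum_{i\in E_j}\rho_i\le d^{-1/2}$, we have
\[
\E\Delta\le\sum_{j\in\cL}p_j\sum_{l\in\cL}\frac KF\,o_{lj}
\le\frac{K^2}{F\sqrt d}=o(1).
\]
For $j\in\cT$, remove from $E_j$ all the other sets $E_l$ with $l\in\cT$. The
resulting sets are disjoint. On the $j$th of them, $\pi_j$ has mass at least
$f_j-\sum_{l\in\cT\setminus\{j\}}o_{jl}$, and each other $\pi_l$ has mass at
most $o_{lj}$. Hence
\[
\Bigl\lVert\sum_{j\in\cT}y_j\pi_j\Bigr\rVert_1
\ge\sum_{j\in\cT}f_j|y_j|-2\sum_{j,l\in\cT,\ j\ne l}o_{lj}|y_l|
\ge(1-2\Delta)FY .
\]

Now condition on $\cT$ and on $(\xi_j,b_j)_{j\in\cT}$, which determine $x$. The
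other pairs remain independent. Each is conditioned on an event of probability
at least $1/2$ that does not involve the sign of $\xi_j$. By~\eqref{eq:b}, the
vectors $y_j\pi_j$ for $j\in\cL\setminus\cT$ are therefore symmetric and satisfy
$\Prob[\norm{y_j\pi_j}_1>u]\le2\lambda_j/u$. By Lemma~\ref{lem:mom}, their sum
has $\ell_1$ norm $O_P(\log r)$. This is $o_P(FY)$, because $\log r\le d^{1/4}$
and $FS\ge\sqrt d/\log d$. Evaluating $M_\cL$ at $x$ completes the proof.
\end{proof}

\paragraph{Main Proof.}
We first compare $\tilde M$ with $M$. Let $\Sigma=\sum_j\lambda_j\norm{b_j}_*$
and condition on the $I_j$. Since $\norm{\pi_jb_j^T}=\lambda_j\norm{b_j}_*$,
Lemma~\ref{lem:small} gives $\Sigma=O_P(\norm{M})$. Both $D_j$ and $b_j$ are
constant on each class $\{j:I_j=\ell\}$, so on the event~\eqref{eq:D},
\[
\norm{\tilde M-M}\le\eta\sum_{\ell=1}^n
\Bigl\lVert\sum_{j:I_j=\ell}\xi_j\norm{b_j}_*\pi_j\Bigr\rVert_1
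=\eta\cdot O_P(\Sigma\log(nr))=O_P(\Sigma/d).
\]
Here we applied Lemma~\ref{lem:mom} in $\R^{nr}$. Thus
$\norm{\tilde M}=(1+o_P(1))\norm{M}$. By passing to subsequences, it suffices
to treat the following two cases.

\emph{Case 1: $F\ge1/\log d$.} Proposition~\ref{prop:min} gives
$\sigma(\tilde M)\le(1+o_P(1))FL$. Using this, then the second inequality of
Lemma~\ref{lem:small} (conditional on the $b_j$), then
Proposition~\ref{prop:max}, and finally Theorem~\ref{thm:law}, we get
\begin{align*}
\Prob[\kappa(\Pi,A')\le t]
&\le\Prob\bigl[\norm{M}\le(1+\eps/3)\,tFL\bigr]+o(1)\\
&\le\Prob\bigl[\norm{M_\cL}\le(1+\eps/3)\,tFL\bigr]+o(1)\\
&\le\Prob\bigl[S\Phi\le(1+2\eps/3)\,tL\bigr]+o(1)\\
&\le\Prob\bigl[\kappa(C,A)\le(1+\eps)t\bigr]+o(1).
\end{align*}

\emph{Case 2: $F<1/\log d$.} Now $\sigma(\tilde M)=O_P(L/\log d)$. Let
$\omega_j=\min\{\lambda_j,1/d\}$ and $\omega=\sum_j\omega_j$. Whichever term
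attains the maximum in~\eqref{eq:scale}, we have $\omega\ge1/5$.
By~\eqref{eq:b}, the sum $\sum_j\omega_j\norm{b_j}_*\le\Sigma$ has mean
$\omega S$ and variance at most $\omega S$. So $\Sigma\ge S/10$ with high
probability, and hence $S=O_P(\norm{\tilde M})$.

Put $t_0=S\sqrt{\log d}/L$. We have shown that $\kappa(\Pi,A')>t_0$ with high
probability. By Theorem~\ref{thm:law} and~\eqref{eq:phi}, $\kappa(C,A)\le t_0$
with high probability. Thus the left side of the desired inequality is $o(1)$
if $t\le t_0$, and the right side is $1-o(1)$ if $t>t_0$.

The sequences $\Pi$ and $t$ were arbitrary, so the error is uniform. \qed

\section{Proofs of the Algorithmic Theorems}
\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:compute} (Computing the Distortion)}

Let $M=CA$. Then $C^>A=M-M^\le$, and the algorithm returns
$\norm{M-M^\le}/L$. If the constant in $\tau$ is small enough,
Lemma~\ref{lem:rest} eventually gives $\E\norm{M^\le}\le\eps\delta^2S/32$. So
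$\norm{M^\le}\le\eps\delta S/8$ with probability at least $1-\delta/4$. By
Lemma~\ref{lem:small}, $\norm{M}\ge\delta S/4$ with probability at least
$1-\delta/4$. On both events, $\norm{M-M^\le}=(1\pm\eps/2)\norm{M}$.
Theorem~\ref{thm:law} gives $\sigma(M)=(1+o_P(1))L$, which proves correctness.
The last claim follows from this estimate and Lemma~\ref{lem:width}.

\paragraph{Running Time.}
The number of nonzero entries of $C^>$ is a sum of independent indicators with
mean at most $S/\tau=\Theta(\eps^{-2}\delta^{-4}\log d)$. Thus $q\le2S/\tau$
with high probability. The algorithm solves $n+2^q$ regressions. \qed

\subsection{Proof of Theorem~\ref{thm:sens} (Fast Total Sensitivity)}

Let $Z=\sum_j\xi_ja_j$, $W=\norm{Z}_*$ and $z_j=|\xi_j|s_j$. We show that, for
small $\alpha>0$,
\begin{equation}\label{eq:tail}
\Prob[W>t]=(1+O(\alpha))\,S/t\qquad\text{whenever }t\ge2w/\alpha^2 .
\end{equation}
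By Lemma~\ref{lem:width}, $S/t\le\alpha^2$, and $\Prob[W>u]\le24S/u$ for
$u\ge2w$. Let $Z'$ be a partial sum of $Z$ whose terms are selected without
looking at their signs. Flipping the other signs shows that
$\Prob[\norm{Z'}_*>u]\le2\Prob[W>u]$. In particular $Z_{-j}=Z-\xi_ja_j$, which
is independent of $z_j$, satisfies
$\Prob[\norm{Z_{-j}}_*>\alpha t]\le48\alpha$.

For the lower bound in~\eqref{eq:tail}, consider the events
\[
z_j>(1+\alpha)t,\qquad\norm{Z_{-j}}_*\le\alpha t,\qquad
z_l\le t\ \text{ for all }l\ne j .
\]
They are disjoint for different $j$, each implies $W>t$, and the $j$th has
probability $(1-O(\alpha))s_j/t$.

For the upper bound, truncate at $\tau=t/2$. The Hoffmann-J{\o}rgensen
inequality~\cite[Proposition~6.7]{LT91} states that a sum $V$ of independent
symmetric vectors of norm at most $\tau$ satisfies
$\Prob[\norm{V}>2u+\tau]\le4\Prob[\norm{V}>u]^2$. With $u=t/4$, this gives
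$\Prob[\norm{Z^\le}_*>t]=O(S^2/t^2)$. If $W>t$ and some $z_j>t/2$, then either
$z_j>(1-\alpha)t$ or $\norm{Z_{-j}}_*>\alpha t$. Hence
\[
\Prob[W>t]\le O\Bigl(\frac{S^2}{t^2}\Bigr)+\frac{S}{(1-\alpha)t}
+\frac{2S}{t}\cdot48\alpha ,
\]
which proves~\eqref{eq:tail}.

Let $\alpha$ be a small multiple of $\eps$, and let $t_\pm=(1\pm\eps/2)mS/k$.
Since $w=O(S\log\log d)$, our choice of $m$ makes~\eqref{eq:tail} applicable at
$t_\pm$. The number of $W_i$ above $t_+$ is binomial with mean at most
$(1-\eps/4)k$. The number above $t_-$ is binomial with mean at least
$(1+\eps/4)k$. By Chernoff bounds, the $k$th largest $W_i$ lies in $[t_-,t_+]$
with probability at least $0.99$. Relative errors of $\eps/4$ in the $W_i$
change this order statistic by at most the same relative amount. \qed

\subsection{Proof of Theorem~\ref{thm:sparse} (Sparse Transform)}

Conditional on $B$, the matrix $B\Xi A$ is a Cauchy sketch. Also
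$\norm{By}_1\le\norm{y}_1$. Lemma~\ref{lem:width} gives
$\norm{\Pi_{\rm sp}A}\le\log r+O_P(w)=O_P(w)$. It remains to show that
$\sigma(\Pi_{\rm sp}A)\ge c\log r$ with high probability.

Call row $j$ heavy if $s_j>r^{-1/3}$, and light otherwise. There are at most
$dr^{1/3}$ heavy rows, so $B$ sends them to distinct buckets except with
probability $d^2r^{-1/3}=o(1)$. Let $X_i$ be the total sensitivity of the light
rows in bucket $i$. Then $\E\exp(r^{1/3}X_i)\le\exp(2dr^{-2/3})\le e^2$. So with
high probability $X_i\le r^{-1/4}$ for every $i$. Fix such a $B$.

Let $y=Ax$ with $\norm{y}_1=1$. If the heavy rows carry mass at least $2/3$,
then $\norm{By}_1\ge1/3$, and the first block suffices. Otherwise let
$\gamma_i\le X_i$ be the mass of the light entries of $y$ in bucket $i$, so that
$1/3\le\sum_i\gamma_i\le1$. By $1$-stability, $\norm{B\Xi y}_1$ stochastically
dominates
\[
\sum_i\gamma_i\min\{|\xi_i|,r^{1/12}\}.
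\]
This sum has mean at least $c\log r$, and the second moments of its terms total
at most $2r^{-1/6}$. Maurer's inequality~\cite{Mau03} states that a sum of
independent nonnegative variables $Y_i$ falls $u$ below its mean with
probability at most $\exp(-u^2/(2\sum_i\E Y_i^2))$. Hence, in either case,
$\norm{\Pi_{\rm sp}y}_1\ge c\log r$ except with probability
$\exp(-c'r^{1/6})$.

Since $r^{1/6}\ge d^{7/6}$, we may take a union bound over a $d^{-2}$-net of the
unit sphere of $\norm{\cdot}_A$, of size at most $(3d^2)^d$. Passing from the
net to the sphere loses $d^{-2}\norm{\Pi_{\rm sp}A}=o_P(1)$. The running time
follows because each column of $\Pi_{\rm sp}$ has two nonzeros. \qed

\end{document}
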